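\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amsthm,amssymb,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\renewcommand{\Pr}{{\bf Pr}}
\newcommand{\E}{{\bf E}}
\newcommand{\GF}{{\rm GF}}
\newcommand{\poly}{{\rm poly}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\mybox}[1]{\noindent\fbox{\parbox{0.97\textwidth}{#1}}}

\begin{document}
\title{Almost Linear Exact Learning of Sparse Polynomials:\\ The Threshold is $4^d$}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We show that $s$-sparse polynomials of degree $d$ in $n$ variables over $\GF(2)$ can be exactly learned with
$$\tilde O(s+4^d)\log n$$
black-box queries. For $s\ge 2^{d/2}$, the best previous bound was $\tilde O(s\cdot 2^d)+O(sd\log n)$. When $s\ge c^d$ for a constant $c>4$, our query complexity is optimal up to a constant factor, for every $n$. The algorithm is not time-efficient.

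We then prove that the base $4$ cannot be improved. For every constant $1<c<4$ and $s=\lfloor c^d\rfloor$, any learning algorithm needs
$$s^{1+\Omega(1)}$$
queries. For $2\le c<4$, the previous lower bounds were almost linear in $s$.

The learning algorithm also gives a tester for this class with $\tilde O(s+4^d)+O(1/\epsilon)$ queries.
\end{abstract}

\section{Introduction}

Each function $f:\{0,1\}^n\to\{0,1\}$ can be written in exactly one way as a sum, over $\GF(2)$, of distinct monomials $x_M=\prod_{i\in M}x_i$. We write $\PP_{n,d,s}$ for the class of functions that have at most $s$ monomials, each of size at most $d$. This paper asks when the number of queries needed to learn this class is almost linear in $s$.

\subsection{Learning}

An {\it exact learning algorithm} has black-box access to an unknown $f\in\PP_{n,d,s}$ and must output $f$ with probability at least $2/3$. It may be randomized and adaptive. Let $Q(n,d,s)$ be the least worst-case number of queries of such an algorithm. Distinct members of the class are at distance at least $2^{-d}$, so this is also the query complexity of learning the class under the uniform distribution with any error $\epsilon<2^{-d-1}$. We assume throughout that $n\ge2$, $1\le d\le n$, and $1\le s\le \binom{n}{\le d}$, and we put
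$$L=\log|\PP_{n,d,s}|,\qquad\mbox{so that}\qquad s\le L=O(sd\log n).$$

Algorithms for this problem appear in \cite{BM02,BHZ19,B19,B22}. It is the main step in Bshouty's algorithm for general sparse polynomials \cite{B22}, which reduces to it by random projections. The best known upper bound is from that paper \cite[Lemmas 9 and 11]{B22}. For $s\ge2^{d/2}$ it reads
\begin{equation}\label{old}
Q(n,d,s)\le \tilde O(s\cdot 2^d)+O(sd\log n).
\end{equation}
The factor $2^d$ is the cost of finding an assignment on which a polynomial is nonzero, and it is paid again for each monomial. For real polynomials, Erginbas et al.\ \cite{EKPR26} obtain $O(sd\log (n/d))$ queries under the assumption that coefficients do not cancel. Over $\GF(2)$, any two nonzero coefficients cancel.

Two lower bounds are known. Counting gives $Q\ge L-1$. Hiding a single nonzero assignment, as in Roth and Benedek \cite{RB91} and \cite[Lemma 13]{B22}, gives
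\begin{equation}\label{oldlb}
Q(n,d,s)=\Omega\left(\binom{d}{\le \lfloor\log s\rfloor}\right),
\end{equation}
which is never more than $2^d$. It is therefore natural to ask whether the product $s\cdot 2^d$ in (\ref{old}) can be replaced by the sum $s+2^d$. We show that it can be replaced by a sum, and that the right sum is $s+4^d$. We first prove

\begin{theorem}\label{one}
For all $n,d,s$,
$$Q(n,d,s)=O\left(\sqrt d\, L+d\,4^d\right)=\tilde O(s+4^d)\log n.$$
For every constant $c>4$ we also have $Q(n,d,s)=O(L+c^d)$.

In particular, if $s\ge c^d$ for a constant $c>4$, then $Q(n,d,s)=\Theta(\log|\PP_{n,d,s}|)$.
\end{theorem}

The next result shows that no smaller base is possible.

\begin{theorem}\label{two}
For every constant $\sqrt2<c<4$ there is $\eta>0$ such that, for all large enough $d$, all $n\ge 2d$, and $s=\lfloor c^d\rfloor$,
$$Q(n,d,s)\ge (s+2^d)^{1+\eta}.$$
For $c=2$ we have $Q(n,d,2^d)\ge 2.14^d$.
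\end{theorem}

Thus there is no upper bound of the form $(s+c^d)\cdot\poly(n)$ with $c<4$. For $1<c\le\sqrt2$, the bound (\ref{oldlb}) is already $s^{1+\Omega(1)}$. So for a constant $c>1$, $s=\lfloor c^d\rfloor$, and $d^2\le n\le 2^{\poly(d)}$, we get a sharp threshold:
$$Q(n,d,s)=s^{1+o(1)}\qquad\mbox{if and only if}\qquad c\ge 4.$$

Our upper bounds concern queries only. The algorithms in \cite{B22} run in polynomial time, and we do not know whether Theorem~\ref{one} can be achieved efficiently. Below the threshold we improve (\ref{old}) as well (Section~\ref{small}), but we do not determine the exponent there.

\subsection{Property Testing}

An $\epsilon$-tester for $\PP_{n,d,s}$ has black-box access to an arbitrary Boolean function. With probability at least $2/3$, it must accept members of the class and reject functions that are $\epsilon$-far from the class under the uniform distribution. Bshouty \cite{B19} gave a tester with $\tilde O(s/\epsilon+s2^d)$ queries. Bshouty and Haddad \cite{BH26} recently improved this to $\tilde O(s2^d)+O(1/\epsilon)$. We obtain

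\begin{theorem}\label{three}
There is an $\epsilon$-tester for $\PP_{n,d,s}$ that makes
$$\tilde O(s+4^d)+O(1/\epsilon)$$
queries.
\end{theorem}

For large $n$ and small $\epsilon$, any tester needs $\Omega(1/\epsilon)$ queries \cite{BG22} and $\Omega(s)$ queries \cite{BBM12}. The hard instances for the second bound are linear functions, so it holds for every $d$. Theorem~\ref{three} is therefore optimal up to logarithmic factors when $s\ge4^d$.

\section{Techniques}

We outline the three proofs before giving the details.

\subsection{Upper Bound}

By the minimax theorem, we may assume that the target $f$ is drawn from a known distribution. We then always query the assignment whose value is most uncertain. This is generalized binary search; see Dasgupta \cite{D04} and Nowak \cite{N11}. The new part is the analysis.

Suppose that the value of $f$ on every assignment can be predicted with error probability at most $\delta$, and that the most uncertain one has error probability about $\delta$. Then it takes about $1/\delta$ queries to see a wrong prediction. The standard analysis allows about $L$ wrong predictions, and $\delta$ can be as small as $2^{-d}$. This gives the product $2^dL$ again.

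We count something else. Let $h$ be the function of predicted values. After a wrong prediction, we wait until all the error probabilities are at most $\delta$ again, and we compare the new predictor $h'$ with $h$. The {\it change} $\Delta=h+h'$ is a nonzero Boolean function. It need not be sparse or of low degree.

If $\deg\Delta\le 2d$, then $\Delta$ is nonzero on at least a $4^{-d}$ fraction of the cube. Each assignment changes its prediction only $O(\delta)$ times in expectation. So there are $O(\delta4^d)$ such changes, and they cost $O(4^d)$ queries.

If $\deg \Delta>2d$, we consider derivatives of order $t\approx\log(1/\delta)$. A value of such a derivative is a sum of $2^t$ values of $f$, so it too is predicted with good confidence. The change $\Delta$ overturns a confident prediction for at least $\binom{2d}{t}$ derivatives, and so it gives a bit of information about {\it each} of them. A monomial of $f$ appears in at most $\binom dt$ derivatives, so their entropies sum to $O(\binom dtL)$. Since $\binom{2d}t\ge2^t\binom dt$, there are only $O(\delta L)$ such changes, and they cost $O(L)$ queries.

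Derivatives of order about $\log(1/\delta)$ were used by Kaufman, Lovett and Porat \cite{KLP12} to count polynomials of relative weight $\delta$. Here they are applied to the changes of the predictor.

\subsection{Lower Bound}

The bound (\ref{oldlb}) hides one point in a cube of dimension $d$. To go beyond $2^d$, we hide many random points in a cube of dimension $m$, where $d<m<2d$. Their indicator function has degree about $m$, and we delete all its monomials of degree more than $d$.

The deletion changes the function at many assignments, but all these changes are determined by $R=\binom{m}{\le m-d-1}$ bits. If there are somewhat more than $R$ hidden points, then these bits cannot replace a search. Since $m<2d$, the number $R$ can be made exponentially smaller than $2^m$. When the points lie in the middle layer, the number of monomials is then exponentially smaller than $2^m$ too. The construction stops working at $m=2d$, which gives $4^d$.

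In coding terms, the $R$ bits are the syndrome of a random error in a high-rate Reed--Muller code, the setting of Abbe, Shpilka and Wigderson \cite{ASW15}. Our count is the usual converse to the channel coding theorem.

\subsection{Upper Bound for Testing}

We use the following reduction of Bshouty and Haddad \cite[Theorem 1]{BH26}. Let $C$ be a class of functions with at most $k$ relevant variables that is closed under permuting variables and under substituting $0$ or $1$ for a variable. If $C$ is exactly and properly learnable over $n$ variables with $q(n)$ queries, then $C$ is $\epsilon$-testable with
$$q(O(k^2))+O\left(\frac{k\log^2k}{\log\log k}\right)+O\left(\frac1\epsilon\right)$$
queries. The class $\PP_{n,d,s}$ satisfies these conditions with $k=ds$, and our learning algorithm is proper. So Theorem~\ref{three} follows from Theorem~\ref{one}.

\section{Definitions and Preliminary Results}

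Logarithms are to base $2$. We write $H$ for Shannon entropy, $H_2$ for the binary entropy function, and $\binom m{\le r}=\sum_{i\le r}\binom mi$. For a Boolean function $g$, let $c_M(g)$ be the coefficient of $x_M$ in $g$, and let $\mu(g)$ be the fraction of assignments on which $g$ is $1$. The first lemma is the minimum distance of the Reed--Muller code.

\begin{lemma}\label{dist}
If $g\neq0$ and $\deg g\le D$, then $\mu(g)\ge2^{-D}$.
\end{lemma}

For $B\subseteq[n]$, the {\it derivative} $\partial_Bg$ is the function of $y\in\{0,1\}^{[n]\setminus B}$ given by
\begin{equation}\label{der}
\partial_Bg(y)=\sum_{a\in\{0,1\}^B}g(a,y)=\sum_{M\supseteq B}c_M(g)\,y_{M\setminus B},
\end{equation}
where the sums are over $\GF(2)$. The two sums agree because $\sum_a\prod_{i\in M\cap B}a_i=2^{|B\setminus M|}$ is odd exactly when $B\subseteq M$.

\begin{lemma}\label{many}
If $\deg g\ge D\ge t$, then $\partial_Bg\ne0$ for at least $\binom Dt$ sets $B$ of size $t$.
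\end{lemma}
\begin{proof}
Take a monomial $x_M$ of $g$ with $|M|\ge D$. By (\ref{der}), $\partial_Bg\ne0$ for every $B\subseteq M$.
\end{proof}

Apart from the size of the class, the upper bound uses sparsity only through the next lemma.

\begin{lemma}\label{entropy}
Let $f$ be a random member of $\PP_{n,d,s}$ with any distribution. For $0\le t\le d$,
$$\sum_{|B|=t}H(\partial_Bf)\le3\binom dtL.$$
\end{lemma}
\begin{proof}
By (\ref{der}) and subadditivity, $H(\partial_Bf)\le\sum_{M\supseteq B}H(c_M(f))$. Only sets with $|M|\le d$ contribute, and each of them contains at most $\binom dt$ sets $B$. It remains to show that $\sum_MH(c_M(f))\le3L$.

Let $N=\binom n{\le d}$ and $w_M=\Pr[c_M(f)=1]$. Then $\sum_Mw_M\le s$. We have $H_2(w)\le w\log(e/w)$, and the right side is concave and increasing on $[0,1]$. Hence
$$\sum_{|M|\le d}H_2(w_M)\le s\log\frac Ns+s\log e\le 3L.$$
The last step uses $|\PP_{n,d,s}|\ge\binom Ns\ge(N/s)^s$ and $|\PP_{n,d,s}|\ge2^s$.
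\end{proof}

\subsection{The Algorithm for a Known Distribution}

For a distribution $\nu$ on $\PP_{n,d,s}$, let $h_\nu(x)$ be the more likely value of $f(x)$ when $f\sim\nu$, with ties broken to $0$. Define
$$u_\nu(x)=\Pr_{f\sim\nu}[f(x)\ne h_\nu(x)]\qquad\mbox{and}\qquad U(\nu)=\max_xu_\nu(x).$$
In this subsection, the target $f$ is drawn from a fixed distribution $\pi$. We analyze the deterministic algorithm {\bf Greedy} in Figure~\ref{alg}. Each query shrinks the support of $\nu$, so the algorithm halts.

\begin{figure}[t]
\mybox{{\bf Greedy$(\pi)$}\\
{\bf Input}: A distribution $\pi$ on $\PP_{n,d,s}$ and black-box access to $f\sim\pi$.\\
{\bf Output}: A member of $\PP_{n,d,s}$.
\begin{enumerate}
\item $\nu\gets\pi$.
\item While $U(\nu)>2^{-d-4}$ Do
\item \hspace{.2in} Query the lexicographically first $x$ with $u_\nu(x)=U(\nu)$.
\item \hspace{.2in} Condition $\nu$ on the answer.
\item Output the lexicographically first polynomial of maximum probability under $\nu$.
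\end{enumerate}}
\caption{Generalized binary search for $\PP_{n,d,s}$.}\label{alg}
\end{figure}

\begin{lemma}\label{correct}
{\bf Greedy} outputs $f$ with probability at least $7/8$.
\end{lemma}
\begin{proof}
Let $\nu$ be the final distribution, and draw $g,g'\sim\nu$ independently. For every $x$ we have $\Pr[g(x)\ne g'(x)]\le2u_\nu(x)\le2^{-d-3}$. By Lemma~\ref{dist},
$$\Pr[g\ne g']\le2^d\,\E[\mu(g+g')]\le1/8.$$
Thus $\max_g\nu(g)\ge\sum_g\nu(g)^2\ge7/8$. Since $\nu$ is the distribution of $f$ given the answers, the lemma follows.
\end{proof}

We sort the queries by the value of $U(\nu)$ at the time they are asked. A query is {\it balanced} if $U(\nu)>1/8$. For $0\le t\le d$, it has {\it level} $t$ if $2^{-t-4}<U(\nu)\le2^{-t-3}$. Every query is of exactly one of these kinds. The value $U(\nu)$ can go up as well as down, so the kinds may be interleaved.

\begin{lemma}\label{balanced}
The expected number of balanced queries is at most $2L$.
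\end{lemma}
\begin{proof}
Given the earlier answers, the answer to a balanced query has entropy at least $H_2(1/8)>1/2$. By the chain rule, the expected sum of these conditional entropies over all queries is the entropy of the sequence of answers. This is at most $H(f)\le L$.
\end{proof}

For the next three lemmas, fix a level $t$ and an integer $D\ge d$, and let $\delta=2^{-t-3}$. A {\it transcript} is the list of queries and answers up to some moment of the run. Call it {\it calm} if the distribution $\nu$ at that moment has $U(\nu)\le\delta$. The final transcript is calm.

Let $T_1,T_2,\ldots$ be the calm transcripts of the run, in order, with the final one repeated forever. The algorithm is deterministic, and a transcript determines which of its prefixes are calm. Hence $f$ determines every $T_i$, and $T_{i+1}$ determines $T_i$. For the same reason, the distribution $\nu_i$ that the algorithm holds at $T_i$ is the conditional distribution of $f$ given $T_i$. Define
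$$h_i=h_{\nu_i}\qquad\mbox{and}\qquad\Delta_i=h_i+h_{i+1}.$$
Among the indices $i$ with $\Delta_i\ne0$, let $J_{\rm low}$ count those with $\deg\Delta_i\le D$, and let $J_{\rm high}$ count the others. Let $N_t$ be the number of queries of level $t$.

\begin{lemma}\label{changes}
$\E[N_t]\le(2/\delta)\,\E[J_{\rm low}+J_{\rm high}]$.
\end{lemma}
\begin{proof}
A query $x$ of level $t$ is asked directly after some calm transcript $T_i$, and different queries have different $i$. Given $T_i$, with probability more than $\delta/2$ we have $f(x)\ne h_i(x)$. The answer to $x$ is part of $T_{i+1}$, so $h_{i+1}(x)=f(x)$. Therefore $\Pr[\Delta_i\ne0\mid T_i]>\delta/2$ whenever $T_i$ is followed by a query of level $t$. Now take expectations and sum over $i$.
\end{proof}

\begin{lemma}\label{low}
$\E[J_{\rm low}]\le2\delta\cdot2^D$.
\end{lemma}
\begin{proof}
Fix $x$ and view $f(x)$ as a real number. The sequence $p_i=\E[f(x)\mid T_i]$ is a Doob martingale. Its increments are orthogonal, so
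$$\sum_i\E[(p_{i+1}-p_i)^2]\le\E[(f(x)-p_1)^2]=\E[p_1(1-p_1)]\le\delta.$$
If $\Delta_i(x)=1$, then one of $p_i,p_{i+1}$ is at most $\delta$ and the other is at least $1-\delta$. In that case $(p_{i+1}-p_i)^2\ge(3/4)^2>1/2$. Hence $\sum_i\Pr[\Delta_i(x)=1]\le2\delta$.

Averaging over $x$ gives $\E[\sum_i\mu(\Delta_i)]\le2\delta$. By Lemma~\ref{dist}, each index counted in $J_{\rm low}$ contributes at least $2^{-D}$ to this sum.
\end{proof}

\begin{lemma}\label{high}
$\E[J_{\rm high}]\le3L\binom dt/\binom Dt$.
\end{lemma}
\begin{proof}
Fix a set $B$ of size $t$. Let $P_i$ be the conditional distribution of the function $\partial_Bf$ given $T_i$.

Fix values of $T_i$ and $T_{i+1}$ for which $\partial_B\Delta_i\ne0$. Choose $y$ with $\partial_Bh_i(y)\ne\partial_Bh_{i+1}(y)$. By the union bound, a function drawn from $\nu_i$ agrees with $h_i$ on all the $2^t$ assignments $(a,y)$ with probability at least $1-2^t\delta=7/8$. The same holds for $\nu_{i+1}$ and $h_{i+1}$. By (\ref{der}), the set of functions
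$$\{G:G(y)=\partial_Bh_i(y)\}$$
has probability at least $7/8$ under $P_i$ and at most $1/8$ under $P_{i+1}$. So the total variation distance between $P_i$ and $P_{i+1}$ is at least $3/4$. By Pinsker's inequality, the Kullback--Leibler divergence satisfies ${\rm KL}(P_{i+1}\|P_i)\ge2(3/4)^2\log e>1$.

The divergence is nonnegative for all other values of the transcripts. Since $T_{i+1}$ determines $T_i$, we get
$$\Pr[\partial_B\Delta_i\ne0]\le\E[{\rm KL}(P_{i+1}\|P_i)]=H(\partial_Bf\mid T_i)-H(\partial_Bf\mid T_{i+1}).$$
The sum over $i$ telescopes to at most $H(\partial_Bf)$. We now sum over $B$ and apply Lemmas~\ref{many} and~\ref{entropy}:
$$\binom Dt\E[J_{\rm high}]\le\sum_{|B|=t}\sum_i\Pr[\partial_B\Delta_i\ne0]\le\sum_{|B|=t}H(\partial_Bf)\le3\binom dtL.$$
\end{proof}

\subsection{The Algorithm}

We now pass from a known distribution to a worst-case target. For $D\ge d$, let
$$S(d,D)=\sum_{t=0}^d2^t\,\frac{\binom dt}{\binom Dt}\ \ge 1.$$

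\begin{lemma}\label{main}
For every integer $D\ge d$, there is a proper exact learning algorithm for $\PP_{n,d,s}$ that makes
$$O\left(d\,2^D+S(d,D)\,L\right)$$
queries. The hidden constant is absolute.
\end{lemma}
\begin{proof}
By Lemmas~\ref{changes}, \ref{low} and~\ref{high},
$$\E[N_t]\le2^{D+2}+48L\cdot2^t\,\frac{\binom dt}{\binom Dt}.$$
With Lemma~\ref{balanced}, the expected number of queries of {\bf Greedy}$(\pi)$ is at most
$$q=2L+(d+1)2^{D+2}+48\,S(d,D)\,L.$$
Stop the run and output $0$ if it tries to ask more than $8q$ queries. By Markov's inequality, this happens with probability at most $1/8$. By Lemma~\ref{correct}, for every $\pi$ we obtain a decision tree of depth at most $8q$, with leaves labeled by members of $\PP_{n,d,s}$, that outputs $f\sim\pi$ with probability at least $3/4$.

There are finitely many such trees and finitely many targets. By the minimax theorem, there is one distribution over the trees that succeeds with probability at least $3/4$ on every target. The learning algorithm draws a tree from this distribution and runs it.
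\end{proof}

\begin{lemma}\label{sum}
$S(d,D)=\binom{D+1}{\le d}\big/\binom Dd$.
\end{lemma}
\begin{proof}
We have $\binom dt/\binom Dt=\binom{D-t}{D-d}/\binom Dd$. The number $2^t\binom{D-t}{D-d}$ counts the subsets of $[D+1]$ whose $(D-d+1)$-th smallest element is $D+1-t$. Summing over $0\le t\le d$ counts all subsets with at least $D-d+1$ elements, and there are $\binom{D+1}{\le d}$ of them.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{one}]
First take $D=2d$. By Lemma~\ref{sum}, $S(d,2d)=4^d/\binom{2d}d\le2\sqrt d$, and Lemma~\ref{main} gives the first bound.

For $c>4$, fix $\alpha>0$ with $2^{2+\alpha}<c$ and take $D=\lceil(2+\alpha)d\rceil$. Then $d2^D=O(c^d)$. Since $\binom dt/\binom Dt\le(d/D)^t$,
$$S(d,D)\le\sum_{t\ge0}\left(\frac2{2+\alpha}\right)^t=1+\frac2\alpha.$$
This gives $Q=O(L+c^d)$. If $s\ge c^d$, then $c^d\le L$, so $Q=O(L)$. Conversely, some tree of depth $Q$ must identify $2/3$ of the targets, so $2^Q\ge(2/3)2^L$.
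\end{proof}

\section{Lower Bounds}

We derive Theorem~\ref{two} from the following statement, which has no asymptotics.

\begin{lemma}\label{LB}
Let $m$ be even with $d<m\le n$, and let $0\le a\le m/2$ be an integer. Put $R=\binom m{\le m-d-1}$ and $k=2R+4$. Suppose that
\begin{equation}\label{cond}
k\le\frac12\binom m{m/2}\qquad\mbox{and}\qquad s\ge\binom m{\le m/2-a}+2k\binom{m/2}{\le a}.
\end{equation}
Then $Q(n,d,s)>\frac12\binom m{m/2}$.
\end{lemma}
\begin{proof}
Let $X$ be the family of subsets of $[m]$ of size $m/2$. For $Z\in X$, define
$$e_Z=\prod_{i\in[m]\setminus Z}x_i\prod_{i\in Z}(1+x_i)=\sum_{K\subseteq Z}x_{[m]\setminus K}.$$
This function is $1$ exactly when $Z$ is the set of zeros among the first $m$ coordinates. Let $W\subseteq X$ contain each $Z$ independently with probability $p=k/|X|\le1/2$, and let $g=\sum_{Z\in W}e_Z$. Write $g=f+G$, where $f$ consists of the monomials of $g$ of degree at most $d$ and $G$ consists of the others. There are $R$ monomials of degree more than $d$ in $x_1,\ldots,x_m$, so $G$ lies in a fixed set of $2^R$ polynomials.

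We first bound the sparsity of $f$. Each of its monomials is $x_{[m]\setminus K}$ with $K\subseteq Z$ for some $Z\in W$. There are at most $\binom m{\le m/2-a}$ sets $K$ with $|K|\le m/2-a$. Any larger $K$ is obtained from a member of $W$ by deleting fewer than $a$ elements. So $f$ has at most
$$\binom m{\le m/2-a}+|W|\binom{m/2}{\le a}$$
monomials. Since $\E[|W|]=k$, Markov's inequality and (\ref{cond}) give $\Pr[f\in\PP_{n,d,s}]\ge1/2$.

Suppose that an algorithm $A$ exactly learns $\PP_{n,d,s}$ with at most $|X|/2$ queries. We build an algorithm $A'$ that has black-box access to $g$. It draws $G'$ uniformly from the $2^R$ candidates for $G$. It then runs $A$ on $g+G'$ for at most $|X|/2$ queries, and adds $G'$ to the output. If $f\in\PP_{n,d,s}$, $G'=G$, and $A$ succeeds, then $A'$ outputs $g$. Therefore
\begin{equation}\label{succ}
\Pr[A'\mbox{ outputs }g]\ge\frac12\cdot2^{-R}\cdot\frac23=\frac{2^{-R}}3.
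\end{equation}

On the other hand, fix the random choices of $A'$. If a query has exactly $m/2$ zeros among its first $m$ coordinates, then its answer is the bit $[Z\in W]$ for one set $Z$. Any other query has answer $0$. So at the end of the run, at least $|X|/2$ of these bits have not been read. Given the answers, they are still independent, and each is $1$ with probability $p\le1/2$. The function $g$ determines all of them. Hence
$$\Pr[A'\mbox{ outputs }g]\le(1-p)^{|X|/2}\le e^{-k/2}=e^{-R-2},$$
which contradicts (\ref{succ}).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{two}]
For $0<\rho<1/2$ and $0<\tau\le1/2$, define
$$\sigma(\rho,\tau)=\max\left(H_2\left(\frac12-\tau\right),\ H_2(\rho)+\frac12H_2\left(\min\left(2\tau,\frac12\right)\right)\right).$$
Suppose that $\rho$ and $\tau$ are constants with
\begin{equation}\label{par}
\sigma(\rho,\tau)<(1-\rho)\log c.
\end{equation}
Let $m$ be the largest even integer that is at most $d/(1-\rho)$, and let $a=\lfloor\tau m\rfloor$. For large $d$ we have $d<m<2d\le n$. Also $m-d\le\rho m$, so $R\le2^{H_2(\rho)m}$. Since $H_2(\rho)<1$, the first condition in (\ref{cond}) holds for large $d$. The right side of the second condition is at most $2^{\sigma(\rho,\tau)m+o(m)}$, while $s\ge2^{(1-\rho)m\log c}-1$. By (\ref{par}), the second condition holds for large $d$ too. Lemma~\ref{LB} now gives
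$$Q(n,d,s)\ge2^{d/(1-\rho)-o(d)}.$$
Since $s+2^d\le2\cdot 2^{d\max(1,\log c)}$, it remains to satisfy (\ref{par}) with $1/(1-\rho)>\max(1,\log c)$.

Let $\sqrt2<c\le2$. Take $\tau=1/2$, so that $\sigma(\rho,\tau)=H_2(\rho)+1/2$. As $\log c>1/2$, any small enough $\rho>0$ works.

Let $2<c<4$. Put $\rho_0=1-1/\log c$. Because $c<4$, we have $0<\rho_0<1/2$ and $H_2(\rho_0)<1$. So for a small enough $\tau>0$,
$$\sigma(\rho_0,\tau)<1=(1-\rho_0)\log c.$$
By continuity, (\ref{par}) holds for some $\rho$ with $\rho_0<\rho<1/2$, and then $1/(1-\rho)>\log c$.

Finally, for $c=2$ take $\rho=0.09$ and $\tau=0.176$. Then $H_2(0.324)<0.909$ and $H_2(0.09)+H_2(0.352)/2<0.905$. Both are less than $0.91$, and $2^{1/0.91}>2.141$.
\end{proof}

\section{An Improved Bound for Small $s$}\label{small}

Lemma~\ref{main} is also useful below the threshold, with $D<2d$. It gives

\begin{theorem}\label{four}
Let $D\ge d$ be an integer with $\binom Dd\ge s$. Then
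$$Q(n,d,s)=O(2^Dd\log n).$$
\end{theorem}
\begin{proof}
By Lemma~\ref{sum}, $S(d,D)\le2^{D+1}/s$. Now use Lemma~\ref{main} and $L=O(sd\log n)$.
\end{proof}

For $s=\lfloor c^d\rfloor$ and large $d$, we may take $D=\lceil\kappa d\rceil$ for any constant $\kappa>1$ with $\kappa H_2(1/\kappa)>\log c$. For example, $\kappa=1.298$ works for $c=2$, and $\kappa=1.645$ works for $c=3$. The table compares the old and new bounds, omitting factors polynomial in $d$ and $\log n$.

\begin{center}
\begin{tabular}{|c|c|c|c|c|}
\hline
$s$ & Previous lower bound & New lower bound & New upper bound & Upper bound in \cite{B22}\\
\hline
$2^d$ & $2^d$ & $2.14^d$ & $2.46^d$ & $4^d$\\
$3^d$ & $3^d$ & $(3+\Omega(1))^d$ & $3.13^d$ & $6^d$\\
$4^d$ & $4^d$ & -- & $4^d$ & $8^d$\\
$5^d$ & $5^d$ & -- & $5^d$ & $10^d$\\
\hline
\end{tabular}
\end{center}

\end{document}
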